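# Which Topologies of Threshold Dynamical Systems Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning both the graph and the thresholds of a dynamical system from observed transitions is known to be easy on perfect matchings and hard on trees. We settle the complexity of this problem for every hereditary class of undirected graphs, assuming $\mathbf{NP}\ne\mathbf{RP}$. There are exactly three cases. A class is efficiently properly PAC learnable if and only if, apart from boundedly many uniformly attached vertices, its graphs are matchings or complements of matchings. A second group of classes, typified by disjoint unions of triangles, becomes learnable once the learner may output any undirected graph. For all other classes, including the graphs of maximum degree two, even this freedom does not help. The middle case rests on a polynomial-time algorithm for a promise version of three-dimensional matching. We also show that, for networks whose components have at most $s$ vertices, integer edge weights of size $\Theta(\log s)$ in the hypothesis are necessary and sufficient for efficient learning.

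## 1 Introduction

Threshold dynamical systems describe how a behavior spreads through a network. In each round, an individual is active if enough members of its neighborhood were active in the previous round. When ties are mutual, the network is undirected, and a model inferred from data should be undirected too.

Qiu et al. [13] introduced the problem of PAC learning such a system when neither its graph nor its thresholds are known. They proved that proper learning is intractable on general undirected graphs and on trees. They gave efficient learners for perfect matchings and for *directed* graphs of bounded in-degree. These results do not say which feature of an undirected topology decides learnability. They also do not say whether a class can be hard merely because the learner must answer within it.

**Problem description.** The unknown graph belongs to a known class $\mathcal G$. A *proper* learner must output a threshold system on a graph in $\mathcal G$. A *semi-proper* learner may output a threshold system on any undirected graph with the same vertices. Some restriction on the output is needed to make the problem interesting, since linear programming learns every threshold system if arbitrary real edge weights are allowed. We ask two questions. *(i) Which classes admit efficient proper learners, and which admit efficient semi-proper learners? (ii) When unweighted hypotheses fail on networks with small components, how large must the weights be?*

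**Our results are as follows.** All lower bounds assume $\mathbf{NP}\neq\mathbf{RP}$.

1. **A trichotomy.** We answer question (i) for every hereditary class (Theorem 4.5). The three types are defined in Section 2.3. In each tractable case, $O((n\log n+\log(1/\delta))/\epsilon)$ examples suffice.

| Type | Examples | Proper | Semi-proper |
|---|---|---|---|
| I | maximum degree at most 1; complements of such graphs | efficient | efficient |
| II | components with at most 3 vertices | hard | efficient |
| III | components with at most 4 vertices; maximum degree at most 2 | hard | hard |

2. **Hardness from symmetry alone.** Undirected systems of maximum degree two cannot be learned efficiently by undirected systems of any degree. This remains true when the graph is known to be a path (Theorem 3.3). The same targets can be learned efficiently by directed systems [13].

3. **An algorithm for components of size three.** Proper learning of these systems encodes three-dimensional matching. We show that a semi-proper learner needs only a cover by sets that pairwise share at most one vertex. If an exact partition exists, such a cover can be found in polynomial time (Lemma 4.3).

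4. **Tight bounds on edge weights.** For components with at most $s$ vertices, weights $O(\log s)$ suffice, and weights $\ln s-O(\ln\ln s)$ are necessary (Theorem 5.1).

**Related work.** The closest work is [13]. We reuse its 3SAT reduction for one of our four families of obstructions, and Section 4.1 extends its compatibility-graph algorithm. Chistikov et al. [4] have since studied the boundary of learnability by varying the update rule. They give an algorithm for near-unanimity rules with boundedly many influencers and prove hardness for majority. Their networks are directed, so each vertex is learned separately. Hardness for a single vertex of unbounded degree goes back to Pitt and Valiant [12]. On graphs of bounded degree each vertex is easy to learn, and the difficulty lies in making the choices of different vertices agree.

The boundary between components of sizes two and three is familiar from graph packing [10]. Jansen and Marx [9] classified the hereditary pattern classes for subgraph testing, and we follow their method of reducing to a short list of unavoidable hard families. Our tractable classes differ from theirs: cliques are easy here, while stars with added isolated vertices are hard. Semi-proper learning is a promise problem in the spirit of [3]. To our knowledge, its boundary between component sizes three and four has not been observed before.

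## 2 Preliminaries

### 2.1 Threshold Systems

A **system** consists of a simple undirected graph on a set $V$ of $n$ vertices and an integer threshold $\tau_v\ge0$ for each vertex. We identify a configuration with its set $X\subseteq V$ of active vertices. A vertex $v$ **fires** on $X$ if $|N^+(v)\cap X|\ge\tau_v$, where $N^+(v)$ is its closed neighborhood. The successor of $X$ is the set of vertices that fire. A vertex is **silent** if its threshold is so large that it never fires.

We often use the following fact: if $v$ fires on $X$ but not on $Y$, then $N^+(v)$ meets $X\setminus Y$.

In a **$\lambda$-weighted system**, each unordered pair of distinct vertices has a weight $\omega(u,v)\in\{0,\dots,\lambda\}$, and $v$ fires on $X$ if
$$\mathbf 1[v\in X]+\sum_{u\in X\setminus\{v\}}\omega(u,v)\ \ge\ \tau_v .$$
Thus the 1-weighted systems are the ordinary ones.

### 2.2 The Learning Problems

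Graph classes are closed under isomorphism. Let $\mathcal H(\mathcal G)$ be the set of systems whose graph lies in $\mathcal G$. A learner receives observations $X\to X'$, where the configurations $X$ are drawn independently from an unknown distribution and $X'$ is the successor under an unknown target in $\mathcal H(\mathcal G)$. With probability at least $1-\delta$, it must output a hypothesis that mispredicts the successor with probability at most $\epsilon$. It is **efficient** if it runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. It is **proper** if its output lies in $\mathcal H(\mathcal G)$, and **semi-proper** if its output is any system on $V$.

A hypothesis is **consistent** with a training set if it reproduces every observation. We use two standard facts.

**(F1)** Suppose that a consistent hypothesis can be found in polynomial time within a fixed set of $2^{O(n\log n)}$ hypotheses. Then there is an efficient learner that uses $O((n\log n+\log(1/\delta))/\epsilon)$ examples [2].

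**(F2)** An efficient learner for $\mathcal H(\mathcal G)$ yields a randomized polynomial-time algorithm with the following property. Given a training set consistent with some member of $\mathcal H(\mathcal G)$, it returns a consistent hypothesis of the learner's kind with probability at least $1/2$. To obtain it, run the learner with a time limit on the uniform distribution over the $q$ observations, with $\epsilon=1/(2q)$ and $\delta=1/2$ [12, 13].

### 2.3 Three Types of Graph Classes

A class is **hereditary** if it is closed under taking induced subgraphs. We write $kH$ for $k$ disjoint copies of $H$, and $P_s$, $C_s$, $K_s$ for the path, cycle and clique on $s$ vertices.

A graph $G$ is a **$c$-near-matching** if it has a set $K$ of at most $c$ vertices, called a *core*, such that:

- each vertex of $K$ is adjacent to all or to none of $V\setminus K$;
- either $G-K$ or its complement has maximum degree at most one.

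A graph is **$c$-fragmented** if at most $c$ of its vertices lie in components with four or more vertices.

A hereditary class has

- **Type I** if, for some $c$, all its members are $c$-near-matchings;
- **Type II** if it does not have Type I but, for some $c$, each member is a $c$-near-matching or is $c$-fragmented;
- **Type III** otherwise.

## 3 Intractability of PAC Learning

We first show that every class of Type III contains one of a few families of graphs, and that each family defeats all efficient semi-proper learners. We then treat proper learning for Type II. Most of our reductions start from the following NP-complete problem [5, Proposition 5.1], see also [8].

> **Triangle Partition**
>
> *Instance:* A tripartite graph $\Gamma$ with parts $U,W,B$, each of size $m$.
>
> *Question:* Can the vertices of $\Gamma$ be partitioned into $m$ triangles?

Two vertices in different parts form a **forbidden pair** if they are not adjacent in $\Gamma$.

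### 3.1 Intractability of Semi-Proper Learning

An **obstruction of order $k$** is a graph of one of the following forms.

- **(O1)** A graph on $2k+1$ vertices in which some vertex has exactly $k$ neighbors.
- **(O2)** $kH$, where $H$ is connected and has four vertices.
- **(O3)** $kH$ together with one vertex adjacent to all others, where $H\in\{P_3,K_3\}$.
- **(O4)** The complement of $kH$, where $H\in\{P_3,K_3\}$.

Counting the choices of $H$ separately gives eleven *kinds*. An obstruction contains induced obstructions of the same kind and of every smaller order.

**Lemma 3.1.** *Let $k\ge2$ and $c=800k^5$. A graph $G$ with no induced obstruction of order $k$ is a $c$-near-matching or is $c$-fragmented.*

*Proof.* We begin with a claim. Let $s\in\{3,4\}$. Suppose that $F$ has maximum degree less than $d$ and has no induced $dH$ for any connected $s$-vertex graph $H$. Then at most $24d^5$ vertices of $F$ lie in components with at least $s$ vertices.

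To prove it, take a maximal family of connected $s$-vertex sets that are pairwise disjoint and have no edges between them. There are at most six choices of $H$, so the family covers fewer than $24d$ vertices. Every vertex in a component of size at least $s$ belongs to a connected $s$-vertex set. By maximality, it is within distance four of a covered vertex. A ball of radius four has at most $d^4$ vertices, and the claim follows.

Let $L$ be the set of vertices of $G$ with fewer than $k$ neighbors, and let $M=V\setminus L$. Since (O1) is excluded, each vertex of $M$ has fewer than $k$ non-neighbors. Counting edges and non-edges between $L$ and $M$ gives $|L||M|\le k(|L|+|M|)$. Hence $\min(|L|,|M|)\le 2k$.

If $M=\emptyset$, then the claim with $s=4$ and the exclusion of (O2) show that $G$ is $c$-fragmented.

Suppose that $0<|M|\le2k$. Then $F=G[L]$ has no induced $(2k)P_3$ or $(2k)K_3$, because a vertex of $M$ would be completely joined to $k$ of the copies, giving (O3). Let $K$ consist of $M$, the components of $F$ with at least three vertices, and the other components of $F$ that contain a non-neighbor of some vertex of $M$. The claim with $s=3$ and $d=2k$ gives
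$$|K|\le 2k+768k^5+4k^2\le c.$$
The vertices of $M$ are adjacent to all of $V\setminus K$, and the other vertices of $K$ to none of it. Also, $G-K$ has maximum degree at most one. So $G$ is a $c$-near-matching.

In the remaining case $|L|\le2k$. Pass to the complement $\overline G$. The graph $F=\overline G[M]$ has maximum degree less than $k$, and it has no induced $kP_3$ or $kK_3$ because (O4) is excluded. Each vertex of $L$ has fewer than $k$ non-neighbors in $\overline G$. The previous construction, with $L$ and $M$ exchanged, shows that $\overline G$ is a $c$-near-matching. Hence so is $G$. ∎

**Lemma 3.2.** *For each kind of obstruction, there is a polynomial-time map from 3CNF formulas $\varphi$ to an integer $k$ and a training set on a vertex set $V$ such that:*

*(i) if $\varphi$ is satisfiable, then every obstruction of that kind and of order $k$ is isomorphic to the graph of a consistent system on $V$;*

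*(ii) if $\varphi$ is unsatisfiable, then no system on $V$ is consistent.*

The proof is in the Appendix. For (O2)–(O4), the observations make each vertex of one part select a triangle of $\Gamma$, and the symmetry of the edges forces these triangles to be disjoint. Each observation reveals the next state of *every* vertex, so it must be designed to give the same successor for all triangle partitions.

**Theorem 3.3.** *Let $\mathcal G$ be a graph class, not necessarily hereditary, and let $p$ be a polynomial. Suppose that for every $k$ some member of $\mathcal G$ with at most $p(k)$ vertices contains an induced obstruction of order $k$. Unless $\mathbf{NP}=\mathbf{RP}$, $\mathcal H(\mathcal G)$ has no efficient semi-proper learner. In particular, this holds for every class of Type III.*

*Proof.* Given $\varphi$, construct the eleven training sets of Lemma 3.2, and let $k$ be the largest of their orders. Pad each set to every possible size $n\le p(k)$ by adding vertices that are inactive in all configurations and all successors. Apply (F2) to each padded set, and accept if some run returns a consistent system.

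If $\varphi$ is satisfiable, take the promised member of $\mathcal G$. Place a suitable induced obstruction as in Lemma 3.2(i), and make all other vertices silent padding. This system is consistent with one of the padded sets, so we accept with probability at least $1/2$. Conversely, deleting the padding from a consistent system leaves a system consistent with the original set. So we never accept an unsatisfiable formula.

By Lemma 3.1 and heredity, a class of Type III contains an obstruction of every order $k$. This graph has at most $4k$ vertices. ∎

**Remark.** Paths and cycles on $5k$ vertices contain an induced $kP_4$. So hardness persists when the graph is known up to relabeling. Qiu et al. [13] give an efficient learner for partially observed graphs with one missing edge per vertex. Taking the observed graph to be empty shows that their result cannot be extended to two missing edges per vertex.

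### 3.2 Intractability of Proper Learning for Type II

**Theorem 3.4.** *Unless $\mathbf{NP}=\mathbf{RP}$, no class of Type II has an efficient proper learner.*

*Proof.* Let $c$ be as in the definition of Type II. A $c$-fragmented graph with fewer than $2k$ three-vertex components is a $(c+6k)$-near-matching. Since $\mathcal G$ is hereditary and does not have Type I, there is an $H\in\{P_3,K_3\}$ with $kH\in\mathcal G$ for all $k$.

Take $c+3$ disjoint copies of a Triangle Partition instance. Let $U_j,W_j,B_j$ be the parts of copy $j$, each of size $m$, and let $U,W,B$ be their unions. The training set consists of
$$W\to\emptyset,\qquad B\to\emptyset,\qquad W_j\cup B_j\to U_j\quad\text{for each }j,$$
and $\{x,y\}\to\emptyset$ for each forbidden pair.

Given a triangle partition, put a copy of $H$ on each triangle so that its vertex in $U$ has degree two. Give the vertices of $U$ threshold 2 and make the others silent. This is a consistent member of $\mathcal H(\mathcal G)$.

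Conversely, consider a consistent system whose graph $G$ is a $c$-near-matching or is $c$-fragmented. Each $u\in U_j$ fires on $W_j\cup B_j$ but on neither $W_j$ nor $B_j$. Hence $\tau_u\le2m$, and $u$ has neighbors $w_u\in W_j$ and $b_u\in B_j$.

Suppose that $G$ is a $c$-near-matching. Choose a copy $j$ that avoids its core $K$, and let $u\in U_j$. Then $u$ has two neighbors in $G-K$, so it is the complement of $G-K$ that has maximum degree at most one. Thus $u$ has at least $(c+3)m-c-1\ge2m$ neighbors in $W$. It therefore fires on $W$, a contradiction.

So $G$ is $c$-fragmented, and some copy $j$ avoids all components with four or more vertices. For $u\in U_j$, the set $\{u,w_u,b_u\}$ is an entire component. These $m$ sets are therefore disjoint. Moreover $\tau_u\le2$, since $u$ fires on $W_j\cup B_j$. Hence $\{u,w_u,b_u\}$ contains no forbidden pair, and we have a triangle partition of copy $j$.

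Consistency and both graph properties can be checked in polynomial time. So (F2) would put Triangle Partition in $\mathbf{RP}$. ∎

## 4 Efficient PAC Learners

### 4.1 PAC Learnability for Near-Matchings

Call a proposed neighborhood of $v$ **feasible** if some threshold makes $v$ behave correctly on all observations. This can be tested by trying $n+2$ thresholds.

**Theorem 4.1.** *Every class $\mathcal G$ of Type I has an efficient proper learner.*

*Proof.* A *frame* specifies a core $K$ with $|K|\le c$, the graph on $K$, and the vertices of $K$ that are joined to $R=V\setminus K$. It also specifies whether the edges or the non-edges within $R$ form a matching. There are $O(n^c)$ frames. A frame and a matching on $R$ determine a graph, whose isomorphism type depends only on the frame, the number $a$ of matched pairs and the number $b$ of unmatched vertices.

Fix the isomorphism type of the frame, disregarding $|R|$. By heredity, the pairs $(a,b)\in\mathbb N^2$ that give members of $\mathcal G$ form a downward closed set. Its complement has finitely many minimal elements, by Dickson's lemma. There are finitely many frame types, so a fixed finite table decides which choices lie in $\mathcal G$.

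Enumerate these choices with $2a+b=|R|$. The frame fixes the neighborhoods of the core vertices, and we check that they are feasible. The neighborhood of $v\in R$ depends only on its partner, or on its being unmatched. Form an auxiliary graph on $R$ and $b$ extra vertices as follows.

- Join $u,v\in R$ if pairing them gives both a feasible neighborhood.
- Join $v\in R$ to all extra vertices if leaving it unmatched gives it a feasible neighborhood.

A consistent system with the chosen parameters exists exactly when this graph has a perfect matching, and one can be found in polynomial time [7]. There are $2^{O(n\log n)}$ possible outputs, so (F1) applies. ∎

### 4.2 PAC Learnability for Fragmented Graphs

**Pieces.** Fix a training set. A nonempty set $T\subseteq V$ is a **piece** if some system on $T$ is consistent with all the restricted observations $X\cap T\to X'\cap T$. Every nonempty union of components of the target is a piece. Pieces of bounded size, together with their systems, can be listed in polynomial time.

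Our first lemma shows that pieces can be combined even when they overlap.

**Lemma 4.2 (Superposition).** *Suppose that a list of pieces, with repetitions allowed, covers $V$, and that each pair of vertices lies in at most $\lambda$ of them. From the systems on the pieces one can compute a consistent $\lambda$-weighted system on $V$.*

*Proof.* Let $\omega(u,v)$ be the number of listed systems in which $uv$ is an edge. Suppose that $v$ lies in $r\ge1$ of the pieces, with thresholds $\tau_1,\dots,\tau_r$. Put
$$\tau=1+\sum_{i=1}^r(\tau_i-1).$$
Fix an observation $X\to X'$. Let $x=\mathbf 1[v\in X]$, and let $s_i$ be the number of active neighbors of $v$ in the $i$-th piece.

If $v\in X'$, then $s_i\ge\tau_i-x$ for all $i$, and so
$$x+\sum_i s_i\ \ge\ \tau+(r-1)(1-x)\ \ge\ \tau .$$
If $v\notin X'$, then $s_i\le\tau_i-1-x$ for all $i$, and so
$$x+\sum_i s_i\ \le\ \tau-1-(r-1)x\ <\ \tau .$$
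Thus the threshold $\max(\tau,0)$ is correct for $v$. ∎

**Linear covers.** A family of sets is **linear** if any two members share at most one vertex. By Lemma 4.2, a linear cover by pieces gives a consistent unweighted system. Finding a partition into given triples is NP-hard, but the existence of one is enough to let us find a linear cover.

**Lemma 4.3.** *Let $\mathcal T$ be a family of nonempty subsets of $V$, each of size at most three. If some subfamily of $\mathcal T$ partitions $V$, then a linear subfamily covering $V$, with at most $n$ members, can be found in polynomial time.*

*Proof.* Let $\mathcal L\subseteq\mathcal T$ be linear with union $D$, and let $r\notin D$. We find a linear subfamily with at most $|\mathcal L|+1$ members that covers $D\cup\{r\}$. Starting from the empty family and repeating this step proves the lemma.

**Definitions.** Call a vertex $y$ *private* if it lies in exactly one member of $\mathcal L$ and that member has three elements. Denote the member by $t(y)$, and put $p(y)=t(y)\setminus\{y\}$. Also put $t(r)=\{r\}$.

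For $e\in\mathcal T$, define a digraph $\mathcal D_e$ on $r$ and the private vertices. It has an arc from $x$ to a private vertex $y$ when

- $t(x)\cap t(y)=\emptyset$, and
- $\{x\}\cup p(y)$ is a member of $\mathcal T$ that is disjoint from $e$.

A directed path $r=x_0,x_1,\dots,x_j$ with $j\ge0$ is *clean* if $t(x_1),\dots,t(x_j)$ are distinct. To *shift* along it, replace $t(x_i)$ by $\{x_{i-1}\}\cup p(x_i)$ for $1\le i\le j$.

On a clean path, no path vertex belongs to any $p(x_i)$. After the shift, each $x_i$ with $i<j$ lies only in $\{x_i\}\cup p(x_{i+1})$, and $x_j$ is uncovered. Outside the path, every member is unchanged. So the shifted family is linear and covers $(D\cup\{r\})\setminus\{x_j\}$.

To *insert* a set $f\in\mathcal T$ with $x_j\in f$, delete from the shifted family any member that shares two vertices with $f$, and then add $f$. Such a member must contain the pair $f\setminus\{x_j\}$, so there is at most one. The result is linear.

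**The algorithm.** For each $e\in\mathcal T$, compute a breadth-first search tree of $\mathcal D_e$ from $r$. For each clean tree path starting at $r$, and each $f\in\mathcal T$ containing its last vertex, start from $\mathcal L$, shift along the path and insert $f$. Return the first result that covers $D\cup\{r\}$. This takes polynomial time.

**Correctness.** Fix a partition of $V$ in $\mathcal T$, and let $\pi(v)$ be the block containing $v$. Put $y_0=r$. As long as $\pi(y_i)\setminus\{y_i\}=p(y)$ for some private $y$, put $y_{i+1}=y$. This $y$ is unique because $\mathcal L$ is linear.

We claim that the blocks $\pi(y_0),\pi(y_1),\dots$ are distinct. Otherwise, choose $i<j$ with $\pi(y_i)=\pi(y_j)$ and $j$ minimal. Then $y_j\in\{y_i\}\cup p(y_{i+1})$.

- If $y_j=y_i$, then $i\ge1$, because $r$ is not private. The pair $p(y_i)$ lies in both $\pi(y_{i-1})$ and $\pi(y_{j-1})$, so these blocks are equal.
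- If $y_j\in p(y_{i+1})$, then $j>i+1$ and $t(y_j)=t(y_{i+1})$. The pairs $p(y_j)$ and $p(y_{i+1})$ lie in one triple, so they intersect. Hence $\pi(y_{j-1})=\pi(y_i)$.

Both cases contradict the minimality of $j$. So the sequence stops at some $y_h$. Let $e=\pi(y_h)$.

For $1\le i<h$, the sets $p(y_i)$, $\{y_i\}\cup p(y_{i+1})$ and $\{y_{i+1}\}$ lie in three different blocks, and $y_i\notin p(y_{i+1})$. Hence $t(y_i)\cap t(y_{i+1})=\emptyset$. The same holds for $i=0$ because $r$ is uncovered. Also, $\pi(y_i)$ is disjoint from $e$ for $i<h$. Thus $y_h$ is reachable from $r$ in $\mathcal D_e$. We show that the algorithm succeeds for this $e$.

*Case 1: some tree path from $r$ is not clean.* Take a shortest one, $x_0,\dots,x_j$. Then $t(x_j)=t(x_i)$ for some $1\le i<j$, and the first arc condition gives $i\le j-2$. Write this triple as $\{x_i,x_j,u\}$, so that $p(x_j)=\{x_i,u\}$.

Shift along the clean path $x_0,\dots,x_{j-1}$. The only member that now contains $x_i$ is $\{x_i\}\cup p(x_{i+1})$. It does not contain $u$, because $t(x_i)\cap t(x_{i+1})=\emptyset$. So inserting $\{x_{j-1}\}\cup p(x_j)\in\mathcal T$ deletes nothing, and the result covers $D\cup\{r\}$.

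*Case 2: every tree path from $r$ is clean.* Shift along the tree path to $y_h$ and insert $e$. A vertex can become uncovered only if the insertion deletes a triple $g=(e\setminus\{y_h\})\cup\{y\}$, and then the only vertex at risk is $y$.

The triples created by the shift are disjoint from $e$, so $g\in\mathcal L$. The vertex $y$ is not private, since otherwise the sequence would continue past $y_h$. So $y$ lies in at least two members of $\mathcal L$ and is not on the path. It still lies in at least two members after the shift, and it remains covered when $g$ is deleted. ∎

**Theorem 4.4.** *Every class of Type II has an efficient semi-proper learner.*

*Proof.* First run the algorithm of Theorem 4.1 for the class of all $c$-near-matchings. If it finds no consistent system, then the target is $c$-fragmented.

In that case, try each set $K$ of size at most $c$ that is empty or a piece. Run the algorithm of Lemma 4.3 on $V\setminus K$, with $\mathcal T$ the pieces of size at most three inside it. Abandon $K$ if a step fails. The run succeeds when $K$ is the union of the target's components of size at least four.

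Any successful run, together with $K$, gives a linear cover of $V$ by pieces. Lemma 4.2 turns it into a consistent system with at most $3n+\binom c2$ edges. There are $2^{O(n\log n)}$ possible outputs, so (F1) applies. ∎

Theorems 3.3, 3.4, 4.1 and 4.4 together give the classification.

**Theorem 4.5 (Trichotomy).** *Assume $\mathbf{NP}\ne\mathbf{RP}$, and let $\mathcal G$ be hereditary. Then $\mathcal H(\mathcal G)$ has an efficient proper learner if and only if $\mathcal G$ has Type I. It has an efficient semi-proper learner if and only if $\mathcal G$ has Type I or II. In the positive cases, $O((n\log n+\log(1/\delta))/\epsilon)$ examples suffice.*

## 5 Tight Bounds on the Edge Weights

Let $\mathcal G_s$ be the class of graphs whose components have at most $s$ vertices. Let $\lambda(s)$ be the least $\lambda\ge1$ such that $\mathcal H(\mathcal G_s)$ has an efficient learner that outputs $\lambda$-weighted systems. Here $s$ is a constant. If $\mathbf{NP}\ne\mathbf{RP}$, then Theorem 4.5 says that $\lambda(s)=1$ exactly when $s\le3$. We now find its order of growth.

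**Theorem 5.1.** *For $s\ge9$, we have $\lambda(s)\le66\ln s$. Unless $\mathbf{NP}=\mathbf{RP}$, we also have $\lambda(s)\ge\ln s-O(\ln\ln s)$.*

*Proof.* **Upper bound.** List the pieces of size at most $s$. By linear programming, find numbers $x_T\ge0$ with $\sum_{T\ni v}x_T=1$ for every $v$. The components of the target show that a solution exists.

We use the rounding theorem of Beck and Fiala [1]. If each column of a 0/1 matrix has at most $s$ ones, then the coordinates of any rational vector can be rounded up or down, in polynomial time, so that each row sum changes by at most $s$. Applied to the vector $(2s\,x_T)_T$, it gives a list of pieces that covers each vertex between $s$ and $3s$ times.

Keep each entry of the list independently with probability $4(\ln s)/s\le1$. Call a vertex bad if it is then uncovered or covered more than $66\ln s$ times. The first event has probability at most $s^{-4}$. The expected coverage is $\mu\le12\ln s$. So for $j=\lceil66\ln s\rceil$, the second event has probability at most $(e\mu/j)^j\le2^{-j}\le s^{-4}$.

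Each vertex shares list entries with fewer than $3s^2$ other vertices, and $e\cdot2s^{-4}\cdot3s^2\le1$. The algorithmic local lemma [11] therefore finds a choice with no bad vertex in expected polynomial time. Lemma 4.2 gives a consistent system with weights at most $66\ln s$. Its degrees are bounded in terms of $s$, so (F1) applies.

**Lower bound.** Trevisan [14] proved that Set Cover with sets of size at most $d$ is NP-hard to approximate within $\ln d-O(\ln\ln d)$. Take an instance with universe $Z$ and sets $S_1,\dots,S_m$ of size at most $s-3$. We show that a learner with weights at most $\lambda$ gives a randomized $\lambda$-approximation. This suffices, since $\mathbf{NP}\subseteq\mathbf{BPP}$ implies $\mathbf{NP}=\mathbf{RP}$.

For each $k\le m$, form a vertex set from $Z$, $U=\{u_1,\dots,u_k\}$, $A=\{a_1,\dots,a_k\}$, and the sets $L_i=\{\ell_{i1},\dots,\ell_{im}\}$ for $i\le k$. For all $i\le k$ and $z\in Z$, include the observations
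$$\{u_i,a_i\}\to\{u_i\},\qquad L_i\to\emptyset,\qquad \{u_i\}\cup L_i\to\{u_i\},\tag{1}$$
$$\{z\}\cup\{\ell_{ij}:z\notin S_j\}\to\emptyset,\tag{2}$$
$$Z\cup A\to U,\qquad Z\cup A\cup U\to Z\cup U.\tag{3}$$

Suppose that $k$ is the optimum, attained by $S_{j(1)},\dots,S_{j(k)}$. Assign each element to one of these sets that contains it. By optimality, each set receives an element. Join $u_i$ to $a_i$, to $\ell_{i,j(i)}$ and to the elements assigned to $S_{j(i)}$. Give the vertices of $U\cup Z$ threshold 2 and make the rest silent. This system lies in $\mathcal H(\mathcal G_s)$ and satisfies (1) and (3). It also satisfies (2), because $\ell_{i,j(i)}$ is inactive there whenever $z$ is adjacent to $u_i$.

Now take any consistent $\lambda$-weighted system. By (1), $\tau_{u_i}\le\lambda+1$, and the total weight between $u_i$ and $L_i$ is exactly $\tau_{u_i}-1$. So $J_i=\{j:\omega(u_i,\ell_{ij})>0\}$ has at most $\lambda$ elements.

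By (3), each $z\in Z$ has positive weight to some $u_i$. If $z$ lay in no $S_j$ with $j\in J_i$, then $u_i$ would fire in (2). So the sets indexed by $\bigcup_iJ_i$ form a cover of size at most $\lambda k$. Applying (F2) for every $k$ and returning the smallest cover found gives the approximation. ∎

## 6 Conclusion and Future Work

We classified all hereditary graph classes by the complexity of proper and semi-proper learning of threshold systems. In terms of component size, proper learning is tractable up to two and semi-proper learning up to three. Beyond that, the hypothesis needs weights logarithmic in the component size.

Two questions remain. Our learner for fragmented graphs returns $O(n)$ edges, but we have not bounded its maximum degree, and we do not know whether a constant bound can be achieved efficiently. We also have not classified the hereditary classes that are learnable with bounded weights. Disjoint unions of arbitrarily long paths are a natural first case.

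## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[3] J. Brakensiek and V. Guruswami. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. *SIAM Journal on Computing* 50, 2021.

[4] D. Chistikov, L. Estrada, M. Paterson and P. Turrini. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.

[5] A. Ćustić, B. Klinz and G. J. Woeginger. Geometric versions of the 3-dimensional assignment problem under general norms. arXiv:1409.0845, 2014.

[6] S. A. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.

[7] J. Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics* 17, 1965.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

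[9] B. M. P. Jansen and D. Marx. Characterizing the easy-to-find subgraphs from the viewpoint of polynomial-time algorithms, kernels, and Turing kernels. *SODA*, 2015. arXiv:1410.0855.

[10] D. G. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. *SIAM Journal on Computing* 12, 1983.

[11] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57, 2010.

[12] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM* 35, 1988.

[13] Z. Qiu, A. Adiga, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns and A. Vullikanti. Learning the topology and behavior of discrete dynamical systems. *AAAI*, 2024. arXiv:2402.11686.

[14] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

## Appendix: Additional Material for Section 3

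### Statement and Proof of Lemma 3.2

**Lemma 3.2.** *For each kind of obstruction, there is a polynomial-time map from 3CNF formulas $\varphi$ to an integer $k$ and a training set on a vertex set $V$ such that (i) if $\varphi$ is satisfiable, then every obstruction of that kind and of order $k$ is isomorphic to the graph of a consistent system on $V$, and (ii) otherwise no system on $V$ is consistent.*

*Proof.* For (O1) we reduce directly from 3SAT [6]. For the other kinds, we first convert $\varphi$ into an equivalent Triangle Partition instance $\Gamma$ with parts $U,W,B$ of size $m$.

**(a) Proof for (O1).** This is the reduction of [13, Lemma 3.1], with one spare vertex. Suppose that $\varphi$ has $m$ variables, and let $k=m+1$. The vertices are the $2m$ literals and $z,a,a'$. The observations are $\{z\}\to\emptyset$ and $\{z,a\}\to\{z\}$, together with $\{x,\bar x\}\to\emptyset$ for each variable $x$ and $\{z\}\cup C\to\{z\}$ for each clause $C$.

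Given a satisfying assignment, place the obstruction so that the neighbors of $z$ are $a$ and the true literals. Set $\tau_z=2$ and make all other vertices silent. This system is consistent, whatever the other edges are.

Conversely, in any consistent system the first two observations force $\tau_z=2$. The literals adjacent to $z$ then include no complementary pair and meet every clause. So $\varphi$ is satisfiable.

**Common setup for (O2) and (O3).** Let $k=m$ and $V=U\cup W\cup B\cup A$, where $A=\{a_u:u\in U\}$ consists of new vertices. For (O2) the $a_u$ are distinct. For (O3) they all denote one vertex, which will be the universal vertex. The training set includes
$$\{u,a_u\}\to\{u\}\quad(u\in U),\qquad \{x,y\}\to\emptyset\quad(\{x,y\}\text{ forbidden}),$$
$$W\to\emptyset,\qquad B\to\emptyset,\qquad V\to V\setminus A.$$
These observations have two consequences for any consistent system.

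- **(C1)** Each $u\in U$ has $\tau_u\le2$. Hence it has at most one neighbor in $W$ and at most one in $B$.
- **(C2)** If $u\in U$, $w\in W$ and $b\in B$ all lie in the closed neighborhood of a vertex with threshold at most 2, then they form a triangle of $\Gamma$.

**(b) Proof for (O3), and for (O2) when $H$ has a vertex of degree three.** Add the observations
$$W\cup B\to U,\qquad V\setminus U\to U.$$

Given a triangle partition, place the obstruction so that, for each triangle $\{u,w,b\}$, the neighbors of $u$ are exactly $a_u,w,b$. Set $\tau_u=2$. Give each vertex of $W\cup B$ a threshold equal to its degree plus one, and make $A$ silent.

Then $u$ fires exactly when at least two of $u,a_u,w,b$ are active. A vertex of $W\cup B$ can fire only if both it and the $U$-vertex of its triangle are active. Among the listed configurations this happens only in $V$, where it does fire. The two vertices of a forbidden pair lie in different triangles. So all observations hold.

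Conversely, take a consistent system. Each $u\in U$ fires on $W\cup B$ but on neither $W$ nor $B$. With (C1), it has exactly one neighbor $w_u\in W$ and exactly one neighbor $b_u\in B$. By (C2), $\{u,w_u,b_u\}$ is a triangle. Each vertex of $W\cup B$ fires on $V$ but not on $V\setminus U$, so it has a neighbor in $U$. Thus the $m$ triangles cover all $3m$ vertices of $\Gamma$ and form a partition.

**(c) Proof for (O2) when $H\in\{P_4,C_4\}$.** These are the remaining connected graphs on four vertices. To the common setup, add
$$U\cup W\to U\cup W,\qquad A\cup W\to U,\qquad A\cup U\cup\{w\}\to U\cup\{w\}\quad(w\in W),\tag{4}$$
$$U\cup B\to W,\qquad V\setminus W\to U\cup W.\tag{5}$$

Given a triangle partition, use the path $a_u,u,w,b$ for each triangle $\{u,w,b\}$, closed into a cycle if $H=C_4$. Set $\tau_u=\tau_w=2$ and $\tau_b=\deg(b)+1$, and make $A$ silent.

Then $u$ computes the majority of $a_u,u,w$, and $w$ computes the majority of $u,w,b$. The vertex $b$ can fire only if both $b$ and $w$ are active. Among the listed configurations this happens only in $V$, where it does fire. So all observations hold.

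Conversely, take a consistent system. Each $w\in W$ fires on $U\cup W$ but not on $W$, so it has a neighbor in $U$. By (C1) and $|U|=|W|$, the edges between $U$ and $W$ form a perfect matching. Let $u_w$ be the partner of $w$.

Suppose that $w$ has $\alpha$ neighbors in $A$ and $\beta$ neighbors in $W$. The three observations in (4) give, in order,
$$\tau_w\le2+\beta,\qquad \tau_w\ge2+\alpha+\beta,\qquad \tau_w\le2+\alpha.$$
Hence $\alpha=\beta=0$ and $\tau_w=2$.

Since $w$ fires on $U\cup B$ but not on $B$, it has exactly one neighbor $b_w\in B$. By (C2), $\{u_w,w,b_w\}$ is a triangle. Each $b\in B$ fires on $V$ but not on $V\setminus W$, so it has a neighbor in $W$. Again the $m$ triangles cover $\Gamma$ and form a partition.

**(d) Proof for (O4).** Here each vertex sees almost the whole configuration. We give the vertices well-separated thresholds, so that an observation can test one vertex while the others respond only to the size of the configuration.

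Write $Q=U\cup W\cup B=\{v_1,\dots,v_{3m}\}$, and put $\theta(v_i)=m+3i$. Add an ordered set $Y$ of $12m$ new vertices, and let $Y_j$ consist of its first $j$ vertices. Put $V=Q\cup Y$ and $k=5m$.

A *probe* of $v\in Q$ is a configuration $X$ with $\theta(v)-1\le|X|\le\theta(v)+1$. A *negative* probe is given the successor $\{v'\in Q:\theta(v')<\theta(v)\}$. A *positive* probe is given the same successor with $v$ added. Writing $\theta=\theta(v)$, the training set consists of the following probes.

1. For $v\in Q$: $Y_\theta$ is positive, and $Y_\theta\setminus\{y\}$ is negative for each $y\in Y_\theta$.
2. For $v\in U$: $W\cup Y_{\theta-m}$ and $B\cup Y_{\theta-m}$ are negative.
3. For $v\in U$: $\{x\}\cup Y_{\theta-1}$ is positive whenever $\{v,x\}$ is forbidden. Also, $\{w,b\}\cup Y_{\theta-1}$ is positive for every forbidden pair with $w\in W$ and $b\in B$.
4. For $v\in W\cup B$: $U\cup Y_{\theta-m+1}$ is positive.

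Given a triangle partition, put a copy of $H$ on each triangle so that its $U$-vertex has degree two. Put $4m$ further disjoint copies on $Y$, and take the complement of the resulting graph. Give each $v\in Q$ the threshold $\theta(v)$, and make $Y$ silent.

Every closed neighborhood misses at most two vertices. So on a probe of $v$, each vertex sees between $\theta(v)-3$ and $\theta(v)+1$ active vertices. The thresholds in $Q$ differ by at least three, so all vertices other than $v$ behave as prescribed. The vertex $v$ is adjacent to everything outside its own triangle. If $v\in U$, it misses exactly one vertex of $W$ and one of $B$. If $v\in W\cup B$, it misses exactly one vertex of $U$. So $v$ also behaves as prescribed in items 1–4.

Conversely, take a consistent system. By item 1, each $v\in Q$ is adjacent to all of $Y_{\theta(v)}$ and has $\tau_v=\theta(v)$. By item 2, each $u\in U$ has non-neighbors $w_u\in W$ and $b_u\in B$. By item 3, $\{u,w_u,b_u\}$ contains no forbidden pair, so it is a triangle. By item 4, each vertex of $W\cup B$ has at most one non-neighbor in $U$. The $m$ triangles are therefore disjoint, and they partition $\Gamma$. ∎
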